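\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definitions}{\bf Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}

\title[A turnpike theorem without ergodicity]
{A Turnpike Theorem for Risk-Sensitive Portfolio Optimization without Ergodicity of the Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.} We study risk-sensitive portfolio optimization over long horizons in Nagai's nonlinear factor model, with a nonnegative short rate and bounded, uniformly elliptic factor noise. The market may be incomplete and may contain bonds. No recurrence or coercivity condition is imposed. Suppose that the factor drift is a semistable linear term, possibly zero, plus a term of order $|x|^{1/3}$. We prove that, for all horizons outside a set of density zero, the optimal strategy is locally close to a stationary strategy given by a solution of the ergodic HJB equation. This solution may depend on the horizon. The result fails for every exponent in $(1/3,1]$. For bounded coefficients the exceptional horizons up to $S$ have measure $O(\ln S)$, and for every horizon $T$ the optimal strategy is locally almost stationary except for an expected time $O(\sqrt T)$. Both orders are attained.\par
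{\bf Key words.} Risk-sensitive control, turnpike theorem, ergodic HJB equation, fixed income securities, rolling horizon strategies.\par
{\bf AMS 2020 subject classification.} 91G10, 93E20, 35B40, 35K55, 60H30.

\section{Introduction}

This paper concerns the behaviour of optimal portfolios over long horizons when asset returns depend on economic factors. Such models go back to Merton \cite{m}. Bielecki and Pliska \cite{bp1} studied a linear version with the risk-sensitive criterion. In \cite{bp2} they allowed factors and prices to be correlated, as they must be if the portfolio holds bonds. Nagai \cite{nagai} treated the nonlinear model
\[
\frac{dS_0}{S_0}=r(X)\,dt,\qquad
\frac{dS_i}{S_i}=a_i(X)\,dt+\sigma_i(X)\,dW,\qquad
dX=\mu(X)\,dt+\Lambda(X)\,dW .
\]
The optimal value $u(t,x)$ for the horizon $t$ solves a Hamilton--Jacobi--Bellman (HJB) equation $u_t=F[u]$. The long-run theory replaces it by the ergodic equation $F[\hat u]=\rho$, whose solutions give stationary strategies. Nagai justified this step under conditions of three kinds:
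\begin{itemize}
\item[(i)] Lipschitz continuity and ellipticity of the coefficients;
\item[(ii)] an inward drift of the factor under the minimal martingale measure;
\item[(iii)] growth of the risk premium at infinity, relative to $\nabla\hat u$.
\end{itemize}

Goel and Suresh Kumar \cite{gs} set out to remove (ii) and (iii) for bounded coefficients. Their central step \cite[Lemma 4.2]{gs} asserts that $u(T,\cdot)$, suitably normalized, approaches a solution of the ergodic equation along some sequence of horizons. They retain a Lyapunov condition, but it cannot hold when the coefficients are bounded (Remark \ref{void}). This leaves a basic question. Does the ergodic equation describe long-horizon portfolios when the factor is not assumed to be ergodic?

Convergence of finite horizon strategies to a stationary one is called an explicit turnpike in \cite{gkrx}. It is proved there for one factor with constant correlations, when the factor is ergodic under the long-run measure. The results that we know in several dimensions need a compact state space \cite{bs,cgmt}, or a Lyapunov or coercivity condition \cite{is,rx,bqr}. The verification theorems of \cite{gr} also require tightness of the factor. Without recurrence, the closest results are linear ones: the ratio limit theorem of Kingman and Orey \cite{ko}, and Pinchover's result that ratios of heat kernels have a time-independent limit along some sequence of times, given a uniform Harnack inequality \cite[Corollary 5.1]{p}.

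We show that a turnpike theorem holds without ergodicity, and that the relevant restriction is on the growth of the drift. Under the regularity and growth assumptions (A1)--(A2) below, the results are as follows.
\begin{itemize}
\item[(a)] Let $\mu(x)=\Gamma x+O(|x|^\alpha)$, where $e^{t\Gamma}$ converges as $t\to\infty$ and $0\le\alpha\le1/3$. Outside a set of horizons of density zero, the optimal strategy is locally close to a stationary strategy from the ergodic equation. For $\alpha=0$ the exceptional horizons up to $S$ have measure $O(\ln S)$.
\item[(b)] If the coefficients are bounded, then for \emph{every} horizon $T$ the optimal strategy is almost stationary near the current value of the factor, except for an expected time $O(\sqrt T)$.
\item[(c)] The orders $\ln S$ and $\sqrt T$ are attained, in a model where neither the strategy nor the growth rate converges. For each $\alpha\in(1/3,1]$ there is a model whose optimal strategy is a nonconstant periodic function of the horizon.
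\item[(d)] If the coefficients are bounded, the stationary strategy that always plans $\tau$ years ahead becomes optimal for the infinite horizon as $\tau\to\infty$, when performance is measured from the worst initial state. Under a near-monotonicity condition this holds from each initial state.
\end{itemize}

The positive results rest on one estimate, which for bounded coefficients reads
\[
u_{tt}+c\cdot(\text{local defect of stationarity})\le C/t .
\]
To prove it we integrate against the law of the optimally controlled factor. This is the nonlinear adjoint method of Evans \cite{e}, which was applied to large time behaviour on the torus in \cite{cgmt}. There the solution is compared with a bounded stationary solution. None is available here, and we derive instead a Riccati inequality for the mean of $u_{tt}$. The entropy estimate that we use is standard for Fokker--Planck equations \cite{bkrs}. The periodic example exploits a classical fact: a diffusion that escapes fast enough retains a memory of its starting time \cite{ro}.

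Section 2 describes the model. Section 3 solves the finite horizon problem and proves the main estimate, Theorem \ref{key}. Section 4 contains (a)--(d), as Theorems \ref{turnpike}--\ref{rolling}. The local estimates and the examples are in the appendix.

\section{Problem Formulation}

There are a savings account, $m$ risky securities and $n$ factors. They are driven by a $d$-dimensional Brownian motion $W$:
\begin{equation}\label{model}
\left\{
\begin{array}{lll}
dS_0(t)&=&S_0(t)\,r(X(t))\,dt,\\[2pt]
dS_i(t)&=&S_i(t)\,[a_i(X(t))\,dt+\sigma_i(X(t))\,dW(t)],\quad i=1,\dots,m,\\[2pt]
dX(t)&=&\mu(X(t))\,dt+\Lambda(X(t))\,dW(t),\quad X(0)=x\in\R^n .
\end{array}\right.
\end{equation}
Here $\sigma_i$ is the $i$th row of a matrix $\sigma$. We write $M=\Lambda\Lambda^\top$ and $\bar1=(1,\dots,1)^\top$.

\medskip
\noindent{\bf (A1)} The functions $\mu$ and $\Lambda$ are Lipschitz, $\Lambda$ is bounded, and $M\ge\delta_0I$ for some $\delta_0>0$.

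\smallskip
\noindent{\bf (A2)} The functions $r\ge0$, $a$ and $\sigma$ are measurable and locally bounded. Moreover $a-r\bar1=\sigma\eta$, where $\eta(x)$ lies in the range of $\sigma(x)^\top$ and $r+|\eta|^2\le K(1+|x|^2)$.

\smallskip
\noindent{\bf (A3)} There are $\alpha\in[0,1/3]$ and a matrix $\Gamma$ such that $|\mu(x)-\Gamma x|\le K(1+|x|)^\alpha$. The matrix $\Gamma$ is semistable, that is, $e^{t\Gamma}$ converges as $t\to\infty$.

\medskip
Since $\Gamma=0$ is allowed, the factor may be transient. Mean reverting and unit root factors may also occur together. We call the model {\bf bounded} if (A1)--(A2) hold and $\mu$, $r$, $\eta$ are bounded. Then (A3) holds with $\Gamma=0$ and $\alpha=0$. Every model that satisfies the two standing assumptions of \cite[Section 2]{gs} is bounded.

If $h_i(t)$ is the fraction of wealth in the $i$th risky security, the wealth satisfies
\begin{equation}\label{wealth}
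dV=V\,[(r+h^\top\sigma\eta)\,dt+h^\top\sigma\,dW],\qquad V(0)=v>0 .
\end{equation}
It depends on $h$ only through the exposure $\sigma^\top h$.

\begin{definitions}
A strategy $h(\cdot)$ is {\bf admissible} if it is progressively measurable for the filtration of the prices and factors, and $E\int_0^T|\sigma(X(t))^\top h(t)|^2dt<\infty$ for all $T$.
\end{definitions}

Fix $\theta>0$ and put $p=\theta/2$ and $q=\theta/(\theta+2)$. The finite and infinite horizon criteria, to be maximized over admissible strategies, are
\[
J^T_\theta(v,x,h)=-\frac1p\ln E\,[V(T)^{-p}],\qquad
J_\theta(v,x,h)=\liminf_{T\to\infty}\frac1T J^T_\theta(v,x,h).
\]
Let $\Pi(x)$ be the orthogonal projection onto the range of $\sigma(x)^\top$, and set
\[
B=\mu-q\Lambda\eta,\qquad Q=p\,\Lambda(I-q\Pi)\Lambda^\top,\qquad U=r+\frac{|\eta|^2}{\theta+2}.
\]
Then $qM\le Q\le pM$, $U\ge0$ and $|B-\mu|^2\le CU$. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the horizon. The ball of radius $R$ about $x$ is $B_R(x)$.

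\begin{remark}\rm
We do not assume that $\sigma\sigma^\top$ is elliptic. This matters for fixed income securities. A rolling horizon bond of maturity $\tau$ has volatility $\Lambda^\top\nabla\ln P(\tau,\cdot)$, where $P$ is the bond price. If $r$ is bounded, so is $\ln P(\tau,\cdot)$, and its gradient cannot stay away from zero on $\R^n$.
\end{remark}

\begin{remark}\label{void}\rm
The Lyapunov condition of \cite{gs} requires a $C^2$ function $\phi\ge0$ such that $\frac12\tr(MD^2\phi)+(\mu+\Lambda\omega)\cdot\nabla\phi\to-\infty$ at infinity for every constant vector $\omega$. Suppose that $\mu$ is bounded, and take $\omega=\pm Ne_j$, $j\le d$, with $N$ large. By ellipticity, $\frac12\tr(MD^2\phi)+\partial_1\phi\le-1$ outside a ball. The diffusion with volatility $\Lambda$ and drift $e_1$ would then be recurrent. This is impossible, because its first coordinate grows like $t$.
\end{remark}

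\section{Finite Horizon Problem}

For a function $\phi$ on $\R^n$ put
\[
F[\phi]=\tfrac12\tr(MD^2\phi)+B\cdot\nabla\phi-\tfrac12\nabla\phi^\top Q\nabla\phi+U .
\]
Let $H[\phi](x)$ be the vector of least norm with
\begin{equation}\label{feedback}
\sigma^\top H[\phi]=\frac{\eta-p\,\Pi\Lambda^\top\nabla\phi}{1+p}.
\end{equation}
With $t$ denoting the time to go, the HJB equation is
\begin{equation}\label{HJB}
u_t=F[u]\quad\text{in }(0,\infty)\times\R^n,\qquad u(0,\cdot)=0 .
\end{equation}
Throughout we write
\[
\xi=u_t,\qquad w=u_{tt},\qquad b=B-Q\nabla u,\qquad \cL=\tfrac12\tr(MD^2\,\cdot\,)+b\cdot\nabla .
\]
The coefficients do not depend on $t$. Hence a smooth solution of $u_t=F[u]$ satisfies
\begin{equation}\label{lin}
\xi_t=\cL\xi,\qquad w_t=\cL w-\nabla\xi^\top Q\nabla\xi .
\end{equation}

We do our computations with smooth periodic coefficients. For $k\ge1$ take a cutoff $\chi_k$ that equals $1$ on $B_k(0)$, vanishes outside $B_{2k}(0)$ and has $|\nabla\chi_k|\le2/k$. Replace $(M,B,Q,U)$ by $\chi_k(M,B,Q,U)+(1-\chi_k)(I,0,I,0)$. Extend with period $5k$ in each variable, and apply an even mollifier of radius $1/k$. Uniformly in $k$, the new $M$ and $Q$ are bounded and positive definite, $M$ is Lipschitz, $U\ge0$, and $|B|^2+U\le C(1+|x|^2)$. Under (A3), Jensen's inequality shows that the new coefficients also satisfy
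\begin{equation}\label{approx}
|B(x)-\Gamma x|^2\le C\big(U(x)+(1+|x|)^{2\alpha}+|x|^2\,1_{\{|x|>k-1\}}\big).
\end{equation}
With these coefficients, \eqref{HJB} has a smooth periodic solution $u^k$ \cite[Chapter V]{lsu}. The following lemma is proved in the appendix. In it, and later, $\nu\in(n+2,\infty)$ is arbitrary, and $W^{1,2}_\nu$ is the parabolic Sobolev space. A bound in this space gives H\"older bounds for a function and its gradient.

\begin{lemma}\label{local}
Assume (A1)--(A2). Along a subsequence, $u^k$ converges to a solution $u\in W^{1,2}_{\nu,loc}([0,\infty)\times\R^n)$ of \eqref{HJB}, and $\nabla u^k$, $\xi^k$, $\nabla\xi^k$, $w^k$ converge locally uniformly in $(0,\infty)\times\R^n$. The following hold for $u$, and uniformly in $k$ for $u^k$.
\begin{itemize}
\item[(i)] $\xi\ge0$, $0\le u\le C(1+t)(1+|x|^2)$ and $|\nabla u|\le C(1+|x|)$.
\item[(ii)] The functions $u-u(t,x)$, $\xi$ and $w$ are bounded in $W^{1,2}_\nu((t,t+1)\times B_1(x))$, uniformly in $t\ge1$ and locally uniformly in $x$.
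\item[(iii)] For each $t>0$, $u(t,\cdot)\in W^{2,\nu}_{loc}$ and $F[u(t,\cdot)]=\xi(t,\cdot)$ a.e.
\item[(iv)] In a bounded model, $|\nabla u|\le C$, $\xi\le\sup U$, and (ii) is uniform in $x$.
\end{itemize}
\end{lemma}

The verification argument is the usual one; compare \cite{nagai,gr}.

\begin{theorem}\label{verify}
Assume (A1)--(A2). Let $u\in W^{1,2}_{\nu,loc}([0,\infty)\times\R^n)$ solve \eqref{HJB}, with $|\nabla u|\le C(1+|x|)$. Then
\[
\sup_hJ^T_\theta(v,x,h)=\ln v+u(T,x),
\]
and $h^*(t)=H[u(T-t,\cdot)](X(t))$ is optimal. In particular, there is only one such solution.
\end{theorem}

\noindent{\bf Proof:} Let $\phi(t,x)\in W^{1,2}_{\nu,loc}$ have a gradient of linear growth, and use the strategy $h=H[\phi(t,\cdot)](X(t))$. By the It\^o--Krylov formula,
\begin{equation}\label{mart}
\exp\Big(-p\Big[\ln\frac{V(t)}v+\phi(t,X(t))-\phi(0,x)-\int_0^t(\phi_t+F[\phi])(s,X(s))\,ds\Big]\Big)
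\end{equation}
is the stochastic exponential of $-p\int(\sigma^\top h+\Lambda^\top\nabla\phi)\cdot dW$. The integrand grows at most linearly in $X$, and $\sup_{t\le T}|X(t)|$ has a Gaussian tail. Novikov's condition therefore holds on short intervals, so \eqref{mart} is a martingale.

Take $\phi(t,\cdot)=u(T-t,\cdot)$. This gives $J^T_\theta(v,x,h^*)=\ln v+u(T,x)$. Let $V^*$ be the wealth of $h^*$, and let $\hat P$ have density proportional to $V^*(T)^{-p}$. If $V$ is the wealth of any admissible $h$, Girsanov's theorem and \eqref{feedback} give
\[
\frac{d(V/V^*)}{V/V^*}=(h-h^*)^\top\sigma\,\big[d\hat W-p(I-\Pi)\Lambda^\top\nabla u\,dt\big]=(h-h^*)^\top\sigma\,d\hat W,
\]
where $\hat W$ is a Brownian motion under $\hat P$. Hence $\hat E[V(T)/V^*(T)]\le1$. By Jensen's inequality,
\[
E[V(T)^{-p}]=E[V^*(T)^{-p}]\;\hat E[(V(T)/V^*(T))^{-p}]\ge E[V^*(T)^{-p}] .
\]
This proves the theorem. \hfill$\Box$

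\medskip
The next lemma is the main step. It involves neither the initial condition nor any stationary solution.

\begin{lemma}\label{core}
Let $M,B,Q,U$ be smooth and periodic with period at least $1$, and let $M$ and $Q$ be positive definite. Let $u$ be a smooth periodic solution of $u_t=F[u]$ on $[0,T]\times\R^n$, where $T\ge4$. Let $Y$ solve
\[
dY_s=b(T-s,Y_s)\,ds+M^{1/2}(Y_s)\,d\tilde W_s,\qquad Y_0=x,
\]
with $\tilde W$ a Brownian motion, and put $A(S)=S+E\int_0^S|b(T-s,Y_s)|^2ds$. Then
\begin{equation}\label{coreineq}
w(T,x)+c\,E\int_0^{\sqrt T}|\nabla\xi(T-s,Y_s)|^2ds\le C\Big(\sum_S\frac{S^2}{A(2S)}\Big)^{-1},
\end{equation}
where the sum is over those $S\in\{T/2,T/4,\dots\}$ with $S\ge\sqrt T$. The constants depend only on $n$, the upper and lower bounds of $M$ and $Q$, and the Lipschitz constant of $M$.
\end{lemma}

\noindent{\bf Proof:} Let $\gamma(s,\cdot)$ be the density of $Y_s$ on the torus. It is smooth and positive for $s>0$. All integrals in space are over the torus, and $b$, $\xi$, $w$ are evaluated at time $T-s$. The Fokker--Planck equation is
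\[
\gamma_s=-\dv j,\qquad j=\tilde b\gamma-\tfrac12M\nabla\gamma,\qquad \tilde b=b-\tfrac12\dv M .
\]
Put $I(s)=\int|j|^2/\gamma$.

\smallskip
\noindent{\it Step 1. A bound for $I$.} Let $\Ent(s)=\int\gamma\ln\gamma$. Since $\nabla\gamma=2M^{-1}(\tilde b\gamma-j)$,
\[
\Ent'(s)=\int\frac{j\cdot\nabla\gamma}\gamma=2\int j^\top M^{-1}\Big(\tilde b-\frac j\gamma\Big)\le-cI(s)+C\int(1+|b|^2)\gamma .
\]
Let $\gamma^0$ be the density at time $1$ of the same diffusion with no drift. The Gaussian upper bound for fundamental solutions \cite[Chapter IV]{lsu} gives $\gamma^0\le C$. By Girsanov's theorem, the relative entropy of $\gamma(1,\cdot)$ with respect to $\gamma^0$ is at most $CA(1)$. Hence $\Ent(1)\le CA(1)$.

For a lower bound, note that the relative entropy of $\gamma(S,\cdot)$ with respect to the density proportional to $e^{-\mathrm{dist}(\cdot,x)}$ is nonnegative. Thus $-\Ent(S)\le E|Y_S-x|+C\le CA(S)$ for $S\ge1$. Altogether,
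\begin{equation}\label{kinetic}
\int_1^SI(s)\,ds\le CA(S),\qquad 1\le S\le T .
\end{equation}

\noindent{\it Step 2. A Riccati inequality.} Put $\bar w(s)=E\,w(T-s,Y_s)$. By It\^o's formula and the second equation in \eqref{lin},
\begin{equation}\label{mono}
\bar w'(s)=\int\nabla\xi^\top Q\nabla\xi\;\gamma\ge c\int|\nabla\xi|^2\gamma .
\end{equation}
So the left side of \eqref{coreineq} is at most $\bar w(\sqrt T)$. We may assume that this number is positive. Then $\bar w>0$ on $[\sqrt T,T]$.

The first equation in \eqref{lin} says that $w=\cL\xi$. Integration by parts gives
\[
\bar w(s)=\int(\cL\xi)\,\gamma=\int\nabla\xi\cdot j .
\]
By the Cauchy--Schwarz inequality and \eqref{mono}, $\bar w^2\le CI\,\bar w'$. Thus $I>0$ and $(-1/\bar w)'\ge c/I$ on $[\sqrt T,T]$. Integrating, and using the Cauchy--Schwarz inequality on each interval $[S,2S]$, we obtain
\[
\frac1{\bar w(\sqrt T)}\ge c\int_{\sqrt T}^T\frac{ds}{I(s)}\ge c\sum_S\frac{S^2}{\int_S^{2S}I(s)\,ds}.
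\]
Now \eqref{kinetic} completes the proof. \hfill$\Box$

\medskip
For $R\ge1$ and $t\ge t_R:=(2R+4)^2$, define the {\bf defect of stationarity}
\[
D_R(t,x)=\sup\big\{|\nabla\xi(s,y)|^2+|\xi(s,y)-\xi(t,x)|^2:\ |s-t|\le R,\ |y-x|\le R\big\}.
\]
By \eqref{feedback}, the optimal exposure changes with the horizon at a speed at most $C\sqrt{D_R}$ in this window. By Lemma \ref{local}(iii), $u(s,\cdot)$ solves the ergodic equation there, with constant $\xi(t,x)$, up to an error $\sqrt{D_R}$. Put
\[
\kappa_\alpha(T)=T^{-(1-3\alpha)/(1-\alpha)}\quad(0\le\alpha<1/3),\qquad \kappa_{1/3}(T)=1/\ln T .
\]

\begin{theorem}\label{key}
Assume (A1)--(A3). Then $u_{tt}(T,x)\le C\kappa_\alpha(T)$ for $T\ge4$. For each $R\ge1$ there is $c_R>0$ such that
\begin{equation}\label{keyineq}
u_{tt}(T,x)+c_R\,D_R(t,x)\le C\kappa_\alpha(T)
\end{equation}
whenever $t\ge t_R$ and $R+2\le T-t\le R+3$. The constants are locally uniform in $x$. In a bounded model they do not depend on $x$, and the right side is $C/T$.
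\end{theorem}

\noindent{\bf Proof:} Fix $T$ and $x$. By Lemma \ref{local} it suffices to prove the estimates for $u^k$ with $k$ large. We drop the index $k$ and use the notation of Lemma \ref{core}.

\smallskip
\noindent{\it Step 1. The right side of \eqref{coreineq}.} In a bounded model $b$ is bounded, so $A(S)\le CS$ for all $x$. In general we claim that
\begin{equation}\label{Abound}
A(S)\le C\big(T+S^{(1+\alpha)/(1-\alpha)}\big),\qquad 1\le S\le T .
\end{equation}
It\^o's formula for $u(T-s,Y_s)$ gives
\begin{equation}\label{cost}
E\int_0^T\big(U+\tfrac12\nabla u^\top Q\nabla u\big)\,ds=u(T,x)\le CT .
\end{equation}
The drift $b$ has linear growth uniformly in $k$. Hence the fourth moments of $Y$ on $[0,T]$ are bounded uniformly in $k$, and $E\int_0^T|Y_s|^21_{\{|Y_s|>k-1\}}ds\le1$ for large $k$. Also $E|Y_s|^2\le CSA(S)$ for $s\le S$, by the equation for $Y$. Write $b(T-s,Y_s)=\Gamma Y_s+e_s$. From \eqref{approx} and \eqref{cost} we get
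\[
E\int_0^S|e_s|^2ds\le C\big(T+S^{1+\alpha}A(S)^\alpha\big).
\]

Since $\Gamma$ is semistable, $\Gamma e^{t\Gamma}$ decays exponentially. The quadratic form $\Phi(y)=\int_0^\infty|\Gamma e^{t\Gamma}y|^2dt$ satisfies $\nabla\Phi(y)\cdot\Gamma y=-|\Gamma y|^2$. It vanishes on the kernel of $\Gamma$, so $|\nabla\Phi(y)|\le C|\Gamma y|$. It\^o's formula for $\Phi(Y_s)$ now yields
\[
E\int_0^S|\Gamma Y_s|^2ds\le C\Big(\Phi(x)+S+E\int_0^S|e_s|^2ds\Big).
\]
Therefore $A(S)\le C(T+S^{1+\alpha}A(S)^\alpha)$, and \eqref{Abound} follows by Young's inequality.

If $\alpha<1/3$, the term $S=T/2$ of the sum in \eqref{coreineq} is at least $c/\kappa_\alpha(T)$. If $\alpha=1/3$, then $A(2S)\le CS^2$ for $S\ge\sqrt T$, so each of the $\lfloor\frac12\log_2T\rfloor$ terms is at least $c$. In both cases the right side of \eqref{coreineq} is at most $C\kappa_\alpha(T)$.

\smallskip
\noindent{\it Step 2. The left side of \eqref{coreineq}.} In this step constants may depend on $R$. The drift $b$ is bounded on $B_{R+2}(x)$, uniformly in time and in $k$. So $P(|Y_{s_0}-x|\le1)\ge\frac12$ for a small fixed $s_0$. The density $\gamma$ solves a divergence form equation whose coefficients are bounded on this ball. The parabolic Harnack inequality \cite{as} gives $\gamma\ge c$ on $[1,2R+4]\times B_{R+1}(x)$. Since $\sqrt T\ge2R+4$,
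\[
E\int_0^{\sqrt T}|\nabla\xi(T-s,Y_s)|^2ds\ge c\,\|\nabla\xi\|^2_{L^2(Z)},
\]
where $Z=(t-R-1,t+R+1)\times B_{R+1}(x)$.

It remains to show that $D_R(t,x)\le C\|\nabla\xi\|^2_{L^2(Z)}$. Take a smooth probability density $\chi$ supported in $B_1(x)$, and put $\bar\xi(s)=\int\xi(s,y)\chi(y)\,dy$. Then
\[
\bar\xi'(s)=\int\nabla\xi\cdot\big(b\chi-\tfrac12\dv(M\chi)\big)\,dy .
\]
Together with the Poincar\'e inequality, this gives $\|\xi-\bar\xi(t)\|_{L^2(Z)}\le C\|\nabla\xi\|_{L^2(Z)}$. The function $\xi-\bar\xi(t)$ solves the first equation in \eqref{lin}. The interior estimate (E3) of the appendix bounds it and its gradient, on the window that defines $D_R$, by a multiple of its norm in $L^2(Z)$. \hfill$\Box$

\begin{remark}\rm
Take $\theta=2$ and $\sigma=0$, and let $\mu$ be the drift of the factor under a pricing measure. Then $e^{-u(T,x)}$ is the price of a zero coupon bond and $\xi$ is the forward rate. Under (A1)--(A3) with $\alpha=0$, Theorem \ref{key} says that the slope of the forward curve at maturity $T$ is at most $C/T$.
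\end{remark}

\section{Infinite Horizon Problem}

By a solution of the ergodic HJB equation we mean a pair $(\rho,\hat u)\in\R\times W^{2,\nu}_{loc}(\R^n)$, with $\nabla\hat u$ of at most linear growth, such that
\begin{equation}\label{erg}
F[\hat u]=\rho\quad\text{a.e. in }\R^n .
\end{equation}
Each solution defines an admissible stationary strategy $H[\hat u](X(t))$.

\begin{definitions}
Let $R\ge1$ and $\eps>0$. A horizon $T>R$ is {\bf $(R,\eps)$-regular} if \eqref{erg} has a solution $(\rho,\hat u)$ such that
\[
|u_t(t,y)-\rho|+|\nabla u(t,y)-\nabla\hat u(y)|<\eps\qquad\text{for }|t-T|\le R,\ |y|\le R .
\]
\end{definitions}

For such a horizon, the exposure of the optimal strategy differs from that of $H[\hat u]$ by at most $C\eps$ during the first $R$ units of time, whenever $|X(t)|\le R$.

\begin{theorem}\label{turnpike}
Assume (A1)--(A3), and let $R\ge1$ and $\eps>0$.
\begin{itemize}
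\item[(i)] For $S\ge2$, the horizons in $[0,S]$ that are not $(R,\eps)$-regular form a set of Lebesgue measure at most
\[
C\ln S\ \ (\alpha=0),\qquad CS^{2\alpha/(1-\alpha)}\ \ (0<\alpha<\tfrac13),\qquad \frac{CS}{\ln S}\ \ (\alpha=\tfrac13).
\]
Here $C$ depends on $R$ and $\eps$.
\item[(ii)] Suppose that $\alpha=0$ and that $u(T,0)/T$ has a limit $\rho$. Then $u_t(T,\cdot)\to\rho$ locally uniformly, and all large horizons are $(R,\eps)$-regular. If moreover \eqref{erg} with this $\rho$ has only one solution $\hat u$ up to constants, then $\nabla u(T,\cdot)\to\nabla\hat u$ locally uniformly.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} Suppose that $T_i\to\infty$ and that $D_{R'}(T_i,0)\to0$ for every $R'$. By Lemma \ref{local}, a subsequence of $u(T_i+s,y)-u(T_i,0)$ converges weakly in $W^{1,2}_{\nu,loc}(\R\times\R^n)$. It also converges locally uniformly, with its first derivatives. The limit solves $u_t=F[u]$, and its time derivative is a constant $\rho$. So the limit is $\rho s+\hat u(y)$, where $(\rho,\hat u)$ solves \eqref{erg}. In particular, the terms of the subsequence are eventually $(R,\eps)$-regular.

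It follows that there is $R'\ge R$ such that every $t\ge t_{R'}$ with $D_{R'}(t,0)\le1/R'$ is $(R,\eps)$-regular. Otherwise, letting $R'\to\infty$, we would get a sequence as above with no regular term.

Now integrate \eqref{keyineq}, for this $R'$ and with $T=t+R'+2$. The integral of $u_{tt}(\cdot,0)$ is bounded, since $\xi(\cdot,0)$ is bounded on $[1,\infty)$. Hence
\[
\int_{t_{R'}}^SD_{R'}(t,0)\,dt\le C+C\int_{t_{R'}}^S\kappa_\alpha(t)\,dt,\qquad S\ge t_{R'} .
\]
Chebyshev's inequality gives (i).

For (ii) we use Landau's one-sided Tauberian argument. Since $u_{tt}(t,0)\le C/t$, for $0<\delta<\frac12$ and large $T$ we have
\[
\frac{u(T+\delta T,0)-u(T,0)}{\delta T}-C\delta\le\xi(T,0)\le\frac{u(T,0)-u(T-\delta T,0)}{\delta T}+C\delta .
\]
Hence $\xi(T,0)\to\rho$. Integrating \eqref{keyineq} in $T$ for fixed $t$ gives, for every $R'$,
\[
c_{R'}D_{R'}(t,0)\le\frac Ct+\xi(t+R'+2,0)-\xi(t+R'+3,0)\longrightarrow0 .
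\]
So the first paragraph applies to every sequence $T_i\to\infty$, always with the same $\rho$. This proves (ii). \hfill$\Box$

\medskip
Theorem \ref{turnpike} describes the start of the investment period. In a bounded model we can also follow the investor up to the horizon, wherever the factor moves. Write $P_tf(x)=E[f(X(t))\,|\,X(0)=x]$.

\begin{lemma}\label{smooth}
In a bounded model, for every bounded Lipschitz function $f$ and $t'\ge t\ge9$,
\[
\|P_{t'}f-P_tf\|_\infty\le C\,\frac{t'-t}{\sqrt t}\,\|f\|_\infty .
\]
\end{lemma}

\noindent{\bf Proof:} By linearity we may assume that $1\le f\le3$. We may also assume that $M$, $\mu$ and $f$ are smooth and periodic, since under the approximation of Section 3 the diffusions converge in law. Then $\phi(t,\cdot)=-\ln P_{t+1}f$ solves $\phi_t=F[\phi]$ with $(B,Q,U)=(\mu,M,0)$. Its gradient is bounded by the interior estimate (E3). So Lemma \ref{core} applies with $A(S)\le CS$, and gives $\phi_{tt}\le C/t$ for $t\ge4$. For $t\ge8$, Taylor's formula yields
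\[
-\ln3\le\phi(t\pm\sqrt t,x)-\phi(t,x)\le\pm\sqrt t\,\phi_t(t,x)+C .
\]
Thus $|\phi_t|\le C/\sqrt t$, and the lemma follows. \hfill$\Box$

\begin{theorem}\label{path}
Consider a bounded model, and let $R\ge1$. There is $C$ such that for all $x\in\R^n$ and all $T\ge t_R$,
\begin{equation}\label{pathineq}
E\int_0^{T-t_R}D_R(T-t,X(t))\,dt\le C\sqrt T .
\end{equation}
In particular, the expected time during which $D_R(T-t,X(t))>\eps$ is at most $C\sqrt T/\eps$.
\end{theorem}

\noindent{\bf Proof:} The function $D_R$ is bounded, so we may ignore the times $t\le9$. Put $T'=T+R+2$. By Theorem \ref{key},
\[
c_R\,E\,D_R(T-t,X(t))\le\frac C{T'-t}-P_t[w(T'-t,\cdot)](x).
\]
The function $g(t)=P_t[\xi(T'-t,\cdot)](x)$ takes values in $[0,\sup U]$. Since $w$ is bounded and continuous on $[1,\infty)\times\R^n$, Lemma \ref{smooth} shows that $g$ is Lipschitz on $[9,T-t_R]$, with
\[
\big|g'(t)+P_t[w(T'-t,\cdot)](x)\big|\le C/\sqrt t\quad\text{a.e.}
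\]
Therefore
\[
c_R\,E\,D_R(T-t,X(t))\le\frac C{T'-t}+\frac C{\sqrt t}+g'(t).
\]
Integration in $t$ gives \eqref{pathineq}. \hfill$\Box$

\medskip
The orders $\ln S$ and $\sqrt T$, and the exponent $1/3$, cannot be improved. The proof is in the appendix.

\begin{theorem}\label{sharp}
Fix $\theta>0$.
\begin{itemize}
\item[(i)] There is a bounded one-factor model, with Lipschitz coefficients and $\sigma\sigma^\top=I$, that has the following properties. The horizons in $[0,S]$ that are not $(1,1)$-regular have measure at least $c\ln S$ for large $S$. Neither $u(T,0)/T$ nor $H[u(T,\cdot)](0)$ converges. Along a sequence $T\to\infty$, the left side of \eqref{pathineq} with $R=1$ and $x=0$ is at least $c\sqrt T$.
\item[(ii)] For each $\alpha\in(1/3,1]$ there is a one-factor model that satisfies (A1)--(A2), with $r$ bounded, $\eta=0$ and $|\mu(x)|\le K(1+|x|)^\alpha$, in which $T\mapsto H[u(T,\cdot)](x)$ is periodic and nonconstant for every $x$. For small $\eps$, no horizon is $(4,\eps)$-regular.
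\end{itemize}
\end{theorem}

It is suggested in \cite[Remark 4.1]{gs} that the finite horizon strategy also solves the infinite horizon problem. That strategy depends on the horizon, so the statement needs an interpretation. We consider the stationary {\bf rolling horizon strategy}
\[
h^\tau(t)=H[u(\tau,\cdot)](X(t)),
\]
which at every moment acts as if $\tau$ units of time remained.

\begin{theorem}\label{rolling}
Consider a bounded model.
\begin{itemize}
\item[(i)] The optimal growth rate from the worst initial state, $\rho_*=\lim_{T\to\infty}T^{-1}\inf_xu(T,x)$, exists, and
\[
\lim_{\tau\to\infty}\ \liminf_{T\to\infty}\frac1T\inf_xJ^T_\theta(v,x,h^\tau)=\rho_* .
\]
\item[(ii)] Let $\rho_0=\liminf_{T\to\infty}u(T,0)/T$, and suppose that $\liminf_{|x|\to\infty}U(x)\ge\rho_0$. Then for every $x$,
\[
\lim_{\tau\to\infty}J_\theta(v,x,h^\tau)=\sup_hJ_\theta(v,x,h)=\rho_0 .
\]
\end{itemize}
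\end{theorem}

\noindent{\bf Proof:} Put $\underline u(s)=\inf_xu(s,x)$. Follow the optimal strategy for the horizon $T$, and then the one for the horizon $s$. Theorem \ref{verify} and the Markov property give
\[
u(T+s,x)\ge u(T,x)+\underline u(s).
\]
So $\underline u$ is nonnegative and superadditive, and $\rho_*$ exists. By Theorem \ref{key}, for all $x$ and $\tau\ge4$,
\[
\xi(\tau,x)\ge\frac{u(\tau+s,x)-u(\tau,x)}s-\frac{Cs}\tau\ge\frac{\underline u(s)}s-\frac{Cs}\tau .
\]
Taking $s=\sqrt\tau$, we get $\liminf_{\tau\to\infty}\inf_x\xi(\tau,x)\ge\rho_*$.

Next apply \eqref{mart} with $\phi=u(\tau,\cdot)$. We have $F[\phi]=\xi(\tau,\cdot)$ and $0\le\phi\le\tau\sup U$. Hence
\begin{equation}\label{roll}
J^T_\theta(v,x,h^\tau)\ge\ln v+T\inf_y\xi(\tau,y)-\tau\sup U .
\end{equation}
Since also $J^T_\theta(v,x,h^\tau)\le\ln v+u(T,x)$, this proves (i).

For (ii), note that $\sup_hJ_\theta(v,x,h)\le\rho_0$, because $\nabla u$ is bounded. By \eqref{roll} it suffices to show that $\rho_*\ge\rho'$ for each $\rho'<\rho_0$. Choose a closed ball outside which $U\ge\rho'$. For large $C$, the function $z=u-\rho't+C$ is nonnegative on this ball for all $t$, and everywhere at $t=0$. Outside the ball,
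\[
z_t-\tfrac12\tr(MD^2z)-(B-\tfrac12Q\nabla u)\cdot\nabla z=U-\rho'\ge0 .
\]
The coefficients are bounded, and $z$ is bounded on finite time intervals. The maximum principle gives $z\ge0$. Thus $\rho_*\ge\rho'$. \hfill$\Box$

\begin{remark}\rm
The hypothesis of Theorem \ref{rolling}(ii) holds if $U(x)\to\sup U$ as $|x|\to\infty$. In that case the bounded drift and the correlations $\sigma\Lambda^\top$ are arbitrary.
\end{remark}

\begin{remark}\rm
The solution $(\rho,\hat u)$ in Theorem \ref{turnpike}(i) may vary with the horizon, and Theorem \ref{sharp}(i) shows that growth rates need not converge. We do not claim that $H[\hat u]$ is optimal for $J_\theta$. That can fail even for ergodic factors \cite{gr}. Nor do we claim that the bounds in Theorem \ref{turnpike}(i) are sharp when $\alpha>0$.
\end{remark}

\section{Conclusion}

Under (A1)--(A3), the ergodic HJB equation describes the optimal portfolio locally at all horizons outside a set of density zero, whether or not the factor is ergodic. The exponent $1/3$ in (A3) is the largest for which this is true. With bounded coefficients the strategy can still switch abruptly between different stationary strategies. These switches affect a set of horizons of measure $O(\ln S)$ up to $S$, and they occupy an expected time $O(\sqrt T)$ of an investment period of length $T$.

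\section{Appendix}

We use three standard interior estimates. Let $\mathcal A=\frac12\tr(MD^2\,\cdot\,)$, with $M$ bounded, Lipschitz and uniformly elliptic. Let $Z\Subset Z'$ be space-time cylinders that are relatively compact in the cylinder where $f$ is defined.
\begin{itemize}
\item[(E1)] Let $f\ge0$. If $f_t-\mathcal Af\ge-Cf$, then for some $\nu_0>0$ the $L^{\nu_0}$ norm of $f$ on $Z'$ is at most a constant times its infimum on a fixed later cylinder. If $f_t-\mathcal Af\le Cf$, then for every $\nu_1>0$, $\sup_Zf$ is at most a constant times the $L^{\nu_1}$ norm of $f$ on $Z'$ \cite[Chapter VII]{lie}.
\item[(E2)] If $|f_t-\mathcal Af|\le C(1+|\nabla f|^2)$, then $\sup_Z|\nabla f|$ is bounded in terms of the oscillation of $f$ on $Z'$ \cite[Chapter V, \S3]{lsu}.
\item[(E3)] If $f_t-\mathcal Af-b\cdot\nabla f=g$ with $b$ bounded, then $\|f\|_{W^{1,2}_\nu(Z)}\le C(\|g\|_{L^\nu(Z')}+\|f\|_{L^1(Z')})$ \cite[Chapter VII]{lie}.
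\end{itemize}

\medskip
\noindent{\bf Proof of Lemma \ref{local}.} We first treat $u=u^k$, with constants independent of $k$. The function $\xi$ solves $\xi_t=\cL\xi$ with $\xi(0,\cdot)=U$. So $0\le\xi\le\sup U$ by the maximum principle on the torus.

Extend $u$ by zero to negative times. The extension lies in $W^{1,2}_{\infty,loc}$. Fix $(t,x)$. Let $l=1+|x|$, or $l=1$ in a bounded model, and put
\[
f(s,y)=u(t+s/l^2,\,x+y/l),\qquad |s|<4,\ |y|<4 .
\]
This function is nondecreasing in $s$. With $\mathcal A$ built from $M(x+y/l)$, it satisfies
\[
-C(1+|\nabla f|^2)\le f_s-\mathcal Af\le C-c|\nabla f|^2 .
\]
Hence $e^{-\delta f}$ satisfies the first inequality of (E1) for a small $\delta>0$, and $e^{-Nf}$ satisfies the second for a large $N$. Apply the two estimates on one cylinder $Z'$ around $\{-1\}\times B_1(0)$, with $\nu_1=\delta\nu_0/N$. Both involve the same integral, of $e^{-\delta\nu_0f}$. Combining them gives
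\[
\sup_{|y|\le1}f(1,y)\le\inf_{|y|\le1}f(-1,y)+C .
\]
By monotonicity, the oscillation of $f$ on $[-1,1]\times B_1(0)$ is at most $C$. Now (E2) gives $|\nabla u(t,x)|\le Cl$. Adding up $\lceil l^2\rceil$ time steps gives $u(t+1,x)-u(t,x)\le Cl^2$. This proves (i), and the gradient bound in (iv).

The drift $b$ is now locally bounded, uniformly in time. By (E3), $u-u(t,x)$ is bounded in $W^{1,2}_\nu$ on unit cylinders, up to $t=0$. In particular $\xi$ is bounded in $L^\nu$ there. Applying (E3) to the two equations in \eqref{lin} in turn bounds $\xi$, and then $w$, in $W^{1,2}_\nu$ away from $t=0$. This gives (ii) and the rest of (iv). The elliptic $L^\nu$ estimate for $F[u(t,\cdot)]=\xi(t,\cdot)$ bounds $u(t,\cdot)$ in $W^{2,\nu}_{loc}$.

These bounds give a subsequence that converges as stated. The coefficients converge a.e.\ and locally boundedly, and $M$ converges locally uniformly. So the equations and all the bounds pass to the limit. \hfill$\Box$

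\medskip
\noindent{\bf Proof of Theorem \ref{sharp}.} In both examples $n=1$, $m=2$, $d=3$, $\Lambda=(\sqrt M,0,0)$ and $\sigma=(I_2\ 0)$. The vector $\eta=(\eta_1,0,0)^\top$ is constant. Then $Q=qM$, and the first component of $H[u]$ is a constant minus $q\sqrt M\,u_x$. If $U=U_0+G/q$ with $U_0$ constant, the substitution $\psi=e^{-q(u-U_0t)}$ turns \eqref{HJB} into
\begin{equation}\label{linear}
\psi_t=\tfrac12M\psi_{xx}+B\psi_x-G\psi,\qquad\psi(0,\cdot)=1 .
\end{equation}

\smallskip
\noindent{\it Part (i).} Take $M=1$, $\mu=6$, $\eta_1=1/q$ and $r=1+G/q$, where
\[
G(y)=12\min\Big\{1,\ \mathrm{dist}\Big(y,\bigcup_{i\ge1}[L_i,2L_i]\Big)\Big\},\qquad L_i=10^{4i}.
\]
Then $B=5$, and $\psi(t,y)=E\exp(-\int_0^tG(Y_s)\,ds)$ with $Y_s=y+5s+W_1(s)$.

Fix a large $i$, and put $L=L_i$ and $l=2L_{i-1}+1$. All limits below are as $i\to\infty$. Let $G_1$ equal $G$ on $(-\infty,l]$ and $12$ on $[l,\infty)$. Let $G_2$ equal $G$ on $(-\infty,L]$ and $0$ on $[L,\infty)$. Thus $G=G_1$ up to $L-1$, $G=G_2$ up to $2L$, and $G\ge G_2$. Consider the equations
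\[
\tfrac12\phi_1''+5\phi_1'=(G_1-12)\phi_1,\qquad \tfrac12\phi_2''+5\phi_2'=G_2\phi_2 .
\]
We take the solutions whose logarithmic derivatives $z_1$ and $z_2$ equal $0$ and $2$ on $(-\infty,1]$. These satisfy
\[
z_1'=-z_1^2-10z_1+2G_1-24,\qquad z_2'=-z_2^2-10z_2+2G_2 .
\]
Since $0\le G_1,G_2\le12$, we have $-4\le z_1\le0\le z_2\le2$ everywhere. The same equations give
\[
\begin{array}{ll}
|z_1(y)|\le4e^{-6(y-l)}&\text{for }y\ge l,\\[2pt]
2-z_2(y)\le2e^{-12(y-l)}&\text{for }l\le y\le L-1,\\[2pt]
z_2(y)\le2e^{-10(y-L)}&\text{for }y\ge L .
\end{array}
\]
Normalize by $\phi_1(\infty)=\phi_2(\infty)=1$. Then $\phi_2\le1\le\phi_1$, and
\begin{equation}\label{phis}
\begin{array}{c}
\ln\phi_1(0)\le4l+1,\qquad 2L-2l-C\le-\ln\phi_2(0)\le2L+1,\\[3pt]
\ln\phi_2(y)=-2(L-y)+O(1)\quad\text{for }l\le y\le L .
\end{array}
\end{equation}

We claim that, uniformly for $-1\le y\le L/2$ and $|6t-(L-y)|\le L/100$,
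\begin{equation}\label{twoterm}
\psi(t,y)=(1+o(1))\big(e^{-12t}\phi_1(y)+\phi_2(y)\big).
\end{equation}
Put $\Delta=L-y$, so that $0.16\Delta\le t\le0.17\Delta$. Let $\tau$ be the hitting time of $L-1$. For $j=1,2$ let $P^j$ be the law under which $Y$ has drift $5+z_j$; this is the Doob transform by $\phi_j$. With probability $1-o(1)$, the driving Brownian motion stays within $10^{-4}L$ of zero up to time $L$. Call this the good event.

On $\{\tau>t\}$ we may replace $G$ by $G_1$. Hence
\[
E\big[e^{-\int_0^tG};\,\tau>t\big]=e^{-12t}\phi_1(y)\,E^1[1/\phi_1(Y_t);\,\tau>t].
\]
Under $P^1$ the drift lies in $[1,5]$. So on the good event $\tau>t$ and $Y_t\ge0.07L$, and the last expectation tends to $1$.

Under $P^2$ the drift lies in $[5,7]$, and it exceeds $6.99$ on $[l+1,L-1]$. So on the good event $\tau\le0.15\Delta$ and $\sup_{s\le t}Y_s<2L$. As $\phi_2\le1$, it follows that
\[
E\big[e^{-\int_0^tG};\,\tau\le t\big]\ge\phi_2(y)\,P^2\big(\tau\le t,\ \sup_{s\le t}Y_s<2L\big)=(1-o(1))\phi_2(y).
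\]
For the reverse inequality let $\psi_2(s)=E\exp(-\int_0^sG_2)$, with $Y$ started at $L-1$. By martingale convergence, $\psi_2(\infty)=\phi_2(L-1)\ge c$. The difference $\psi_2(s)-\psi_2(\infty)$ is at most the probability of a visit to $(-\infty,L]$ after time $s$. This tends to zero as $s\to\infty$, uniformly in $i$. By $G\ge G_2$ and the strong Markov property,
\[
E\big[e^{-\int_0^tG};\,\tau\le t\big]\le\phi_2(y)\,E^2\Big[\frac{\psi_2(t-\tau)}{\psi_2(\infty)};\,\tau\le t\Big]=(1+o(1))\phi_2(y).
\]
This proves \eqref{twoterm}.

Define $T_i$ by $e^{-12T_i}\phi_1(0)=\phi_2(0)$. By \eqref{phis}, $|6T_i-L|\le10^{-3}L$. So \eqref{twoterm} gives, for bounded $s$ and $|y|\le1$,
\[
\psi(T_i+s,y)/\phi_2(0)\longrightarrow e^{-12s}+e^{2y}.
\]
By Lemma \ref{local}(ii) the first derivatives of the logarithms converge as well:
\[
q\,(\xi(T_i+s,0)-U_0)\to\frac{12}{1+e^{12s}},\qquad q\,u_x(T_i+s,0)\to-\frac2{1+e^{-12s}} .
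\]
The second limit shows that $H[u(T,\cdot)](0)$ does not converge. By the first, $\xi(\cdot,0)$ falls by more than $10$ on $[T_i-\frac12,T_i+\frac12]$ for large $i$. No horizon in this interval is then $(1,1)$-regular. This gives the lower bound $c\ln S$.

Next, $-T_i^{-1}\ln\psi(T_i,0)\to12$. On the other hand,
\[
\psi(L/4,0)\ge\phi_2(0)\,P^2\big(\sup_{s\le L/4}Y_s<2L\big)\ge\phi_2(0)/2 .
\]
By \eqref{phis}, $-T^{-1}\ln\psi(T,0)\le8+o(1)$ at $T=L/4$. So $u(T,0)/T$ does not converge.

Finally let $T=L/6$ and $X(0)=0$, so that $X(t)=6t+W_1(t)$. Suppose that $T/4\le t\le T/3$ and $|y-6t|\le1$. By \eqref{twoterm}, \eqref{phis} and the bounds on $z_1$ and $z_2$, for $|s|,|y'|\le1$ we have
\[
\psi(T-t+s,y+y')=(1+o(1))\,e^{-12(T-t)}\big(e^{-12s}+\beta e^{2y'}\big),
\]
where $\beta=e^{12(T-t)}\phi_2(y)$ lies in $[c,C]$. Convergence of derivatives, as above, gives $D_1(T-t,y)\ge c$. Since $P(|W_1(t)|\le1)\ge c/\sqrt T$, the left side of \eqref{pathineq} is at least $c\sqrt T$.

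\smallskip
\noindent{\it Part (ii).} Let $\zeta(x)=\frac12(1+x^2)^{-\alpha/2}$. The function $\zeta^3$ is integrable because $\alpha>1/3$. With $\mathrm i$ the imaginary unit, define
\[
\varphi(x)=\exp\Big(-\frac12\int_x^\infty\zeta^3+\mathrm i\int_0^x\zeta\Big),
\]
\[
M=\frac1{1-\zeta'+\zeta^4/4},\qquad \beta=M\Big(\frac1\zeta-\frac{3\zeta'}{2\zeta}-\frac{\zeta^3}4\Big).
\]
Since $|\zeta'|\le\frac14$, we have $\frac12\le M\le2$. The functions $M$ and $\beta$ are Lipschitz, and $|\beta|\le C(1+|x|)^\alpha$. Also $|\varphi|\le1$, and
\[
\frac{\varphi'}\varphi=\frac{\zeta^3}2+\mathrm i\zeta,\qquad
\frac{\varphi''}\varphi=\frac32\zeta^2\zeta'+\frac{\zeta^6}4-\zeta^2+\mathrm i(\zeta'+\zeta^4).
\]
Substitution gives $\frac12M\varphi''+\beta\varphi'=\mathrm i\varphi$. Therefore
\[
g(t,x)=2+\mathrm{Re}\,(e^{\mathrm it}\varphi(x))
\]
takes values in $[1,3]$ and solves $g_t=\frac12Mg_{xx}+\beta g_x$. Put $g_0=g(0,\cdot)$, and choose
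\[
\eta_1=0,\qquad\mu=\beta+M\frac{g_0'}{g_0},\qquad G=\frac{\mathrm{Im}\,\varphi}{g_0},\qquad r=\frac{2+G}q .
\]
This model satisfies (A1)--(A2), the rate $r$ is bounded and positive, and $|\mu|\le C(1+|x|)^\alpha$. The function $\psi=g/g_0$ solves \eqref{linear}. So $u=(2t-\ln\psi)/q$ solves \eqref{HJB} and has a bounded gradient. By Theorem \ref{verify} it is the value function. Now
\[
q\,u_x=\frac{g_0'}{g_0}-\frac{g_x}g
\]
has period $2\pi$ in $t$. Since $\varphi'(x)\ne0$, the function $g_x(\cdot,x)$ takes both signs. So $u_x(\cdot,x)$ is not constant. Every window $[T-4,T+4]$ contains a full period. Hence no horizon is $(4,\eps)$-regular if $2\eps$ is less than the oscillation of $u_x(\cdot,0)$. \hfill$\Box$

\end{document}
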